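\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\du}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{The Oracle Complexity of\\ Hybrid Geodesically Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
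Consider minimizing a function that is smooth in a known Riemannian metric and geodesically convex in an unknown one, where the two norms differ by a factor of at most $\lambda$.
We prove that the best dimension-free error after $T$ queries, in terms of the initial distance to a minimizer, is $T^{-(2+o(1))/\lambda}$ as $\lambda\to\infty$.
Thus the mismatch of the metrics enters the exponent of the rate, for every algorithm.
Riemannian gradient descent attains this exponent, including its leading constant.
When the entire initial sublevel set is close to the minimizers, gradient descent converges at the rate $\mathcal{O}(1/T)$, and we prove that this exponent is also asymptotically optimal.
Both lower bounds hold when the two metrics are flat, and so they apply to optimization under hidden convexity.
\end{abstract}

\section{Introduction}\label{sec:intro}

The analysis of gradient descent rests on convexity and smoothness, and in many problems these two properties hold in different geometries.
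The objective function that defines the Augustin information is an example.
Wang, Tsai, Cheng, and Li \cite{wang} showed that this convex function is smooth in the Poincar\'e metric.
This led them to the \emph{hybrid} scenario, in which $f$ is geodesically convex in a metric $\g$ and geodesically $L$-smooth in a metric $\h$.
For the iterates of Riemannian gradient descent (RGD) in $\h$, with limit $x_\infty$, they obtained
\begin{equation}\label{eq:source}
f(x_{T+1})-f(x_\infty)\le \frac{2L}{T}\sup_{t}\norm{\log_{\g(x_t)}x_\infty}^2_{\h(x_t)} .
\end{equation}
The algorithm never uses $\g$. It suffices that such a metric exists.

Two questions remain.
The first, raised in \cite{wang}, is whether the rate can be accelerated.
The second concerns the supremum in \eqref{eq:source}, which depends on the whole trajectory.
In ordinary convex optimization, its place is taken by $R^2$, where $R$ is the initial distance to a minimizer.
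Suppose that the norms of $\g$ and $\h$ agree up to a factor $\lambda$, which we call the \emph{distortion}.
One would then expect some algorithm, perhaps with restarts or regularization, to achieve an error of $C(\lambda)LR^2/T$.

We answer both questions in the negative for algorithms that, like RGD, are not given $\g$.
\begin{enumerate}[(i)]
\item For every $\delta>0$ and all large $\lambda$, every algorithm has worst-case error $\Omega(LR^2\,T^{-(2+\delta)/\lambda})$ (Theorem \ref{thm:main}). This is our main result.
\item RGD has error $\mathcal{O}(LR^2(\log T/T)^{2\lambda/(1+\lambda^2)})$ on every complete manifold (Theorem \ref{thm:upper}). Hence the constant $2$ in (i) is sharp.
\item Suppose that every point of the initial sublevel set is within distance $D$ of a minimizer. Then the argument of \cite{wang} gives the error $\mathcal{O}(\lambda^2LD^2/T)$. For every $\delta>0$ and all large $\lambda$, every algorithm has worst-case error $\Omega(LD^2\,T^{-1-\delta})$ (Theorem \ref{thm:noacc}).
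\end{enumerate}
By (i) and (ii), the dimension-free number of queries needed for an error $\eps$ is
\[
\left(LR^2/\eps\right)^{(1/2+o(1))\lambda},
\]
where first $\eps\to0$ and then $\lambda\to\infty$.
The lower bounds cover all deterministic algorithms, and all randomized algorithms that obey a mild bound on the norms of their queries.
They remain true if the oracle reveals the whole germ of $f$ at each query.

The proof combines two constructions.
A \emph{decoy} is a function with a nearby minimizer and a long, slowly descending line, from which the direction of the minimizer cannot be detected.
A \emph{lock} is a distorted linear function that reveals its coordinates one at a time.
We place a lock at the far end of a decoy.
There the minimizer is distant, so convexity permits a very small slope, and smoothness then permits a very long lock.
The difficulty is to keep the distortion of both constructions bounded independently of $T$.

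\medskip
\noindent\textbf{Notations.}\quad
We write $[n]=\{1,\dots,n\}$, $x^{(i)}$ for the $i$-th entry of $x$, and $\odot$ for the entry-wise product.
Norms without a subscript are Euclidean norms or the induced operator norms.
For a map $\Theta$, we write $D\Theta$ for its Jacobian and $D\Theta^{-1}$ for the inverse of the Jacobian.
Bounds on derivatives are meant to hold at every point.
All diffeomorphisms and Riemannian metrics are $\mathcal{C}^\infty$.

\section{Related Work}

\subsection{Hybrid Analysis and Hidden Convexity}
Before \cite{wang}, Antonakopoulos et al.\ \cite{antonakopoulos} and Weber and Sra \cite{weber} combined a Euclidean assumption with a Riemannian one.
Later algorithms for the Augustin information and the associated capacity exploit the particular form of those objectives \cite{tsai,chu}.
Our lower bounds concern the general framework and do not apply to these particular objectives.

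When both metrics are Euclidean in suitable coordinates, the hybrid scenario is a case of \emph{hidden convexity}, in which $f$ becomes convex after an unknown change of variables.
Fatkhullin, He, and Hu \cite{fatkhullin} analyzed gradient methods in this setting, with applications to control and reinforcement learning.
Without strong convexity, their bounds depend on the diameter of the transformed domain.
For quasar-convex functions, which satisfy a relaxed convexity inequality along straight lines to a minimizer, acceleration is possible and the initial distance suffices \cite{hinder}.
Our results show that hidden convexity has neither property.

\subsection{Oracle Lower Bounds}
We use the standard method of chains and rotations \cite{nemirovski,woodworth,carmon}.
Acceleration is known to be obstructed by negative curvature \cite{hamilton,criscitiello}, and to fail under relative smoothness \cite{dragomir,aguirre} and under the Polyak--\L ojasiewicz inequality \cite{yue}.
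In our setting, both metrics are flat and smoothness has its ordinary meaning.
The hard functions of smooth nonconvex optimization do not have bounded distortion, as explained in Section \ref{sec:hidden}.
Concealing a descent direction by modifying a function on a thin set is an idea familiar from nonsmooth lower bounds \cite{kornowski}.
We know of no earlier oracle lower bound for a fixed distortion that improves on the convex bound $\Omega(T^{-2})$.

Our upper bound is elementary.
It controls the distance to a minimizer by a negative power of the error, in the spirit of the analysis of greedy approximation by DeVore and Temlyakov \cite{devore}.

\section{Preliminaries}

\subsection{The Hybrid Scenario}
We refer to \cite{boumal} for the basic notions of Riemannian optimization.

\begin{assum}\label{assum:hybrid}
The metrics $\g$ and $\h$ on the connected manifold $\mathcal{M}$ are complete, and $\norm{v}_\h\le\norm{v}_\g\le\lambda\norm{v}_\h$ for all tangent vectors $v$.
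The function $f\in\mathcal{C}^1(\mathcal{M})$ is convex along $\g$-geodesics and attains its minimum $f^\star$.
The gradient $\grad_\h f$ is $L$-Lipschitz with respect to parallel transport along $\h$-geodesics.
\end{assum}

The last condition implies geodesic $L$-smoothness in the sense of \cite{wang}.
RGD with step size $\eta$ is the iteration $x_{t+1}=\exp_{\h(x_t)}(-\eta\grad_\h f(x_t))$.

\subsection{Hidden Convex Functions}\label{sec:hidden}

\begin{Def}
A function $f:\R^N\to\R$ is \emph{$\lambda$-hidden convex} if $f=H\circ\Theta$, where $H$ is convex and $\Theta$ is a diffeomorphism of $\R^N$ with $\sup\norm{D\Theta}\cdot\sup\norm{D\Theta^{-1}}\le\lambda$.
\end{Def}

After rescaling $\Theta$, we may assume that $\norm{v}\le\norm{D\Theta\, v}\le\lambda\norm{v}$.
If $f$ has a minimizer and an $L$-Lipschitz gradient, then Assumption \ref{assum:hybrid} holds with $\h$ the Euclidean metric and $\g$ its pullback by $\Theta$.
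To recognize diffeomorphisms we use Hadamard's theorem: a $\mathcal{C}^\infty$ map $\Theta:\R^N\to\R^N$ with invertible Jacobians and $\sup\norm{D\Theta^{-1}}<\infty$ is a diffeomorphism.

A differentiable $\lambda$-hidden convex function satisfies
\begin{equation}\label{eq:slope}
f(x)-f(y)\le\lambda\norm{\nabla f(x)}\,\norm{x-y}.
\end{equation}
The nonconvex chain of Carmon et al.\ \cite{carmon} with $n$ coordinates drops by order $n$ over a distance of order $\sqrt n$, from a point where the gradient has order $1$.
By \eqref{eq:slope}, it would require $\lambda=\Omega(\sqrt n)$.

\subsection{Algorithms and Chains}
An algorithm on $\R^N$ makes $T$ adaptive queries and then returns a point $\hat x$.
The answer to a query is the germ of $f$ at that point, which determines the value and all derivatives that exist.
The algorithm knows the parameters of the function class, but not $\Theta$.
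We call it \emph{admissible} if it is deterministic, or if it is randomized and its queries and output always have norm at most $N^{1/3}$.
The dimension $N$ is chosen last, so the second case includes any bound on the queries that does not depend on $N$.

\begin{Def}
For $\xi>0$, let $O_i=\{x\in\R^d:|x^{(j)}|<\xi\text{ for all }j\ge i\}$.
A function $F:\R^d\to\R$ is an \emph{$n$-chain}, where $n\le d$, if for some $\xi>0$,
\[
F(x)=F(x^{(1)},\dots,x^{(i)},0,\dots,0)\qquad\text{for all }i\in[n]\text{ and }x\in O_i .
\]
It has \emph{gap} $\eps$ if, in addition, $F\ge\inf F+\eps$ on $O_n$.
\end{Def}

\begin{lemma}[cf.\ \cite{woodworth,carmon}]\label{lemma:rotation}
Let $F:\R^d\to\R$ be an $n$-chain with gap $\eps$, let $T<n$, and let $N$ be large enough.
For every admissible algorithm with $T$ queries, there is $U\in\R^{N\times d}$ with orthonormal columns such that, on $f(x)=F(U^\top x)$, we have $f(\hat x)\ge\inf f+\eps$ with probability at least $1/2$.
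\end{lemma}

The proof is recalled in Appendix \ref{app:rotation}.
Passing from $F$ to $f$ preserves Lipschitz constants and distances to the set of minimizers.
It also preserves $\lambda$-hidden convexity, since $\Theta$ can be extended by a multiple of the identity.
The rescalings $F\mapsto aF(b\,\cdot)$, with $a,b>0$, preserve hidden convexity, the chain property, and the ratio $\eps/(LR^2)$.

\section{Minimax Analysis of Hybrid Geodesically Convex Optimization}

We begin with the guarantee that the lower bound will match.
It is proved in Appendix \ref{app:upper}.

\begin{thm}\label{thm:upper}
Suppose that Assumption \ref{assum:hybrid} holds and that $x_1$ is within $\h$-distance $R$ of a minimizer.
For $T\ge3$, RGD with step size $\eta=1/(4\lambda^2L\log T)$ satisfies
\[
f(x_{T+1})-f^\star\le C\,LR^2\left(\frac{\log T}{T}\right)^{2\lambda/(1+\lambda^2)},
\]
where $C$ is an absolute constant.
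\end{thm}

\subsection{Locks and the Failure of Acceleration}
The following lemma gives a chain of length $n$ that is linear in distorted coordinates.
Before its end is reached, it varies by only slightly more than $n$.
The distortion does not depend on $n$.
The proof is in Appendix \ref{app:lock}.

\begin{lemma}\label{lemma:lock}
For every integer $M\ge2$, there is a constant $K$ with the following property.
Let $j\ge1$, $n=M^j$, and $w=(11M)^j$.
There is a diffeomorphism $\Theta_1$ of $\R^{n+1}$, with last coordinate $\varphi$, such that
\begin{enumerate}[(i)]
\item $\norm{D\Theta_1}$, $\norm{D\Theta_1^{-1}}$, and $\norm{\nabla^2\varphi}$ are at most $K$;
\item $\varphi$ is an $n$-chain, and $|\varphi|\le w$ on $O_n$.
\end{enumerate}
\end{lemma}

Fix, for the rest of the paper, a convex $\mathcal{C}^\infty$ function $\psi:\R\to\R$ with $\psi(u)=0$ for $u\le0$ and $\psi(u)=u-1$ for $u\ge2$.
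Then $\psi\ge0$ and $0\le\psi'\le1$.

\begin{thm}\label{thm:noacc}
For every $\delta>0$, there are $\lambda_0$ and $c_0>0$ such that the following holds for all $L,D>0$, all $T\ge1$, and all large enough $N$.
For every admissible algorithm with $T$ queries, there is a $\lambda_0$-hidden convex function $f$ on $\R^N$ with an $L$-Lipschitz gradient, such that every point of $\{f\le f(0)\}$ is within distance $D$ of a minimizer and
\[
f(\hat x)-f^\star\ge c_0\,LD^2\,T^{-1-\delta}
\]
with probability at least $1/2$.
\end{thm}

\begin{proof}
Choose $M$ with $11\le M^\delta$, and let $n$ be the smallest power of $M$ exceeding $T$.
Then $w\le(MT)^{1+\delta}$.
The function $F=\psi(\varphi+2w)$ is $K^2$-hidden convex and has minimum $0$.
Its Hessian is bounded in terms of $K$.
It is an $n$-chain with gap $\psi(w)\ge w/2$.
If $F(x)\le F(0)$, then $\varphi(x)\le w$.
Lowering the last coordinate of $\Theta_1(x)$ by $3w$ therefore gives a minimizer within distance $3Kw$ of $x$.
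The ratio of the gap to $LD^2$ is thus at least a constant depending on $M$, divided by $w$.
Rescale and apply Lemma \ref{lemma:rotation}.
\end{proof}

On this class, \eqref{eq:slope} gives $f(x)-f^\star\le\lambda_0D\norm{\nabla f(x)}$ along gradient descent with step size $1/L$ started at the origin.
The proof of \cite[Theorem 4.6]{wang} then gives the error $2\lambda_0^2LD^2/T$.
So no exponent larger than $1$ is achievable for all distortions.

\subsection{Decoys and the Main Theorem}
The second construction is carried out in Appendix \ref{app:decoy}.

\begin{lemma}\label{lemma:decoy}
For every small enough $q>0$, there is a constant $C_q$ with the following property.
For every $r\ge C_q$, there are an integer $d$, a diffeomorphism $\Theta_2$ of $\R\times\R^d$, and a convex function $H\ge0$ such that, with $\Phi=H\circ\Theta_2$:
\begin{enumerate}[(i)]
\item $\norm{D\Theta_2}\le\sqrt2+o(1)$ and $\norm{D\Theta_2^{-1}}\le(2\sqrt2+o(1))/q$ as $q\to0$, uniformly in $r$;
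\item $\Phi$ and $\nabla\Phi$ are $C_q$-Lipschitz, and $\Phi$ vanishes at a point of norm at most $C_q$;
\item $\Phi(t,0)\ge r^{-q}/4$ for all $t\in\R$, and $\Phi(t,0)\le r^{-q}$ for $t\ge r$;
\item for some $\xi>0$, we have $\Phi(t,y)=\Phi(t,0)$ whenever $t\le4r$ and $\norm{y}\le\xi$.
\end{enumerate}
\end{lemma}

We can now state and prove the main result.

\begin{thm}\label{thm:main}
For every $\delta>0$, there is $\lambda_0$ such that for every $\lambda\ge\lambda_0$ there is $c_0>0$ with the following property.
Let $L,R>0$, let $T\ge1$, and let $N$ be large enough.
For every admissible algorithm with $T$ queries, there is a $\lambda$-hidden convex function $f$ on $\R^N$, with an $L$-Lipschitz gradient and a minimizer of norm at most $R$, such that
\[
f(\hat x)-f^\star\ge c_0\,LR^2\,T^{-(2+\delta)/\lambda}
\]
with probability at least $1/2$.
\end{thm}

\begin{proof}
Choose $\delta'>0$ with $(1+\delta')(4+\delta')\le4+2\delta$, and then $M$ with $11\le M^{\delta'}$.
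Let $q=(4+\delta')/\lambda$, which is small when $\lambda$ is large.
Let $n$ be the smallest power of $M$ exceeding $\max\{T,C_q^2\}$.
Take $w,\Theta_1,\varphi$ from Lemma \ref{lemma:lock}, and set
\[
r=\sqrt w,\qquad \eps=r^{-q}/4,\qquad \ell=\sqrt q/r .
\]
Take $\Theta_2$ and $\Phi$ from Lemma \ref{lemma:decoy}.
For $x=(t,z,y)\in\R\times\R^{n+1}\times\R^d$, define
\[
A=\Phi(t,y)+\eps,\qquad
B=\frac{12\eps}{r}\left(t-2r+\frac{\varphi(z/\ell)}{r}\right),\qquad
F=A+A\,\psi(B/A).
\]
The function $(A,B)\mapsto A+A\psi(B/A)$ is convex on $\{A>0\}$, being a perspective.
With $u=B/A$, its partial derivatives are $1+\psi(u)-u\psi'(u)$ and $\psi'(u)$, and both lie in $[0,1]$.
It is at least $A$, equals $A$ when $B\le0$, and equals $B$ when $B\ge2A$.

\emph{Hidden convexity.}
Let $e_{n+1}$ be the last basis vector of $\R^{n+1}$, and put
\[
\Theta(t,z,y)=\Big(\Theta_2(t,y),\ \sqrt q\,\ell\,\Theta_1(z/\ell)+q\,t\,e_{n+1}\Big).
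\]
The last coordinate of $\Theta$ is $q(t+\varphi(z/\ell)/r)$.
Hence $B$ is an affine function of $\Theta(x)$.
Since $A$ is a convex function of $\Theta(x)$, so is $F$.

Let $q\to0$ with $K$ fixed.
We have $\norm{D\Theta}\le\norm{D\Theta_2}+\sqrt qK+q\le\sqrt2+o(1)$.
If $\norm{D\Theta(\dot t,\dot z,\dot y)}\le1$, then
\[
\norm{(\dot t,\dot y)}\le\frac{2\sqrt2+o(1)}{q},\qquad
\norm{\dot z}\le\frac{K(1+q|\dot t|)}{\sqrt q}=o(1/q).
\]
So $\Theta$ is a diffeomorphism with distortion at most $(4+o(1))/q$.
This is at most $\lambda$ when $\lambda$ is large.

From now on, constants in $\mathcal{O}(\cdot)$ may depend on $q$ and $M$, but not on $T$.

\emph{Smoothness.}
We have $\norm{\nabla B}=\mathcal{O}(\eps)$ and $\norm{\nabla^2B}\le12\eps K/(r\ell)^2=\mathcal{O}(1)$.
Since $\Phi\ge0$ has a $C_q$-Lipschitz gradient, $\norm{\nabla A}^2\le2C_qA$.
The gradient of $F$ is locally Lipschitz, and almost everywhere
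\[
\norm{\nabla^2F}\le\norm{\nabla^2A}+\norm{\nabla^2B}+\frac{\psi''(u)}{A}\norm{\nabla B-u\nabla A}^2=\mathcal{O}(1).
\]
Here we used that $A\ge\eps$ and that $\psi''$ vanishes outside $[0,2]$.
Thus $\nabla F$ is $\mathcal{O}(1)$-Lipschitz.

\emph{A nearby minimizer.}
Let $(t^\star,y^\star)$ be a zero of $\Phi$ with norm at most $C_q\le r$.
At $(t^\star,0,y^\star)$, we have $A=\eps$, and $B\le0$ because $|\varphi(0)|\le r^2$.
Since $F\ge A\ge\eps$ everywhere, this point is a minimizer and $\min F=\eps$.

\emph{The chain property.}
Order the coordinates as in $(t,z,y)$, and take the tolerance $\xi$ small enough.
Let $i\in[n+1]$ and $x\in O_i$.
Let $\bar x\in O_i$ be obtained from $x$ by setting all coordinates after the $i$-th to zero.
At both points, $|\varphi(z/\ell)|\le r^2$.

If $i=1$, then $|t|<\xi$.
So $B\le0$ and $F=A$ at both points, and $F(x)=F(\bar x)$ by Lemma \ref{lemma:decoy}(iv).
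If $i\ge2$, then $B(x)=B(\bar x)$ because $\varphi$ is a chain.
For $t\le4r$, we also have $A(x)=A(\bar x)$.
For $t>4r$, Lemma \ref{lemma:decoy}(ii) and (iii) give $A\le6\eps$ at both points, while $B\ge12\eps$, so $F=B$ at both points.
In all cases,
\[
F(x)=F(\bar x)\ge\Phi(t,0)+\eps\ge2\eps .
\]
Hence $F$ is an $(n+1)$-chain with gap $\eps$.

Finally, $n=\mathcal{O}(T)$ and
\[
4\eps=w^{-q/2}\ge n^{-(1+\delta')q/2}\ge n^{-(2+\delta)/\lambda}.
\]
Rescale $F$ and apply Lemma \ref{lemma:rotation}.
\end{proof}

\begin{rmk}
Theorem \ref{thm:main} is consistent with \eqref{eq:source}.
It shows that, for large $\lambda$, the supremum in \eqref{eq:source} is not bounded by any function of $R$ and $\lambda$, and that changing the algorithm does not restore the rate.
\end{rmk}

\section{Application: Optimization under Hidden Convexity}

Theorem \ref{thm:main} shows that the diameter in the guarantees for hidden convex problems cannot be replaced by the initial distance, whatever the algorithm.
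The cause is the lack of information about $\Theta$.
If $\Theta$ is known, one can restrict the problem to a bounded domain and use the usual contraction argument, as in \cite{fatkhullin}.

\begin{prop}\label{prop:known}
On the class of Theorem \ref{thm:main}, an algorithm that is given $\Theta$ achieves the error $16\lambda^2LR^2/(T+1)$ with $T$ gradient queries.
\end{prop}

\begin{proof}
Normalize $\Theta$ as in Section \ref{sec:hidden}.
The compact set $X=\{x:\norm{\Theta(x)-\Theta(0)}\le\lambda R\}$ contains a minimizer $x^\star$.
Let $x_1=0$, and let $x_{t+1}$ minimize $\ip{\nabla f(x_t)}{x-x_t}+\frac L2\norm{x-x_t}^2$ over $X$.
Then $f(x_{t+1})\le f(y)+L\norm{y-x_t}^2$ for all $y\in X$.
Taking $y=\Theta^{-1}((1-s)\Theta(x_t)+s\Theta(x^\star))$ gives
\[
f(x_{t+1})-f^\star\le(1-s)(f(x_t)-f^\star)+4s^2\lambda^2LR^2 .
\]
The claim follows by induction with $s=2/(t+1)$.
\end{proof}

Not knowing the change of variables therefore raises the query complexity from $\mathcal{O}(\eps^{-1})$ to $\eps^{-(1/2+o(1))\lambda}$.

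For nonsmooth problems, \cite{fatkhullin} assumes weak convexity in addition to hidden convexity.
Some assumption of this kind is necessary, because otherwise there is no dimension-free rate at all.

\begin{cor}
There are absolute constants $\lambda_0$ and $c_0>0$ such that the following holds for all $G,D>0$, all $T\ge1$, and all large enough $N$.
For every admissible algorithm with $T$ queries, there is a $G$-Lipschitz, $\lambda_0$-hidden convex function $f$ on $\R^N$, such that every point of $\{f\le f(0)\}$ is within distance $D$ of a minimizer and $f(\hat x)-f^\star\ge c_0GD$ with probability at least $1/2$.
\end{cor}

\begin{proof}
Take $M=2$ in the construction for Theorem \ref{thm:noacc}.
The function $F$ is $K$-Lipschitz, the distance bound is $3Kw$, and the gap is at least $w/2$.
Rescaling gives $c_0=1/(6K^2)$.
\end{proof}

\section{Conclusion}
When the metric that makes the objective convex is unknown, its distortion determines the exponent of the optimal rate.
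For large distortion this exponent is $(2+o(1))/\lambda$, and RGD attains it.

We have not determined the exact exponent for a fixed $\lambda>1$.
RGD is not optimal at $\lambda=1$, where the problem is convex, and it would be interesting to know for which $\lambda$ a rate faster than $1/T$ survives.
Our hard functions need a dimension that grows with $T$, and we have not tried to minimize it.
It also remains to remove the bound on the queries of randomized algorithms.

\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{lemma:rotation}}\label{app:rotation}

Let $u_1,\dots,u_d$ denote the columns of $U$.
Simulate the algorithm by answering its $i$-th query $x_i$ with the germ of
\[
x\mapsto F(\ip{u_1}{x},\dots,\ip{u_i}{x},0,\dots,0),
\]
and let $x_{T+1}$ be the output.
Then $x_i$ depends only on $u_1,\dots,u_{i-1}$ and the random seed.
Suppose that $U^\top x_i\in O_i$ for all $i\le T+1$.
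Since the sets $O_i$ are open, the simulation coincides with the run on $f$.
Since $O_{T+1}\subset O_n$, the error is at least $\eps$.

For a deterministic algorithm and $N\ge d+T+1$, choose each $u_j$ orthogonal to the earlier columns and to all $x_i$ with $i\le\min\{j,T+1\}$.

For a randomized algorithm, choose $U$ uniformly at random.
Given the seed and $u_1,\dots,u_{i-1}$, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $N-d$.
By Chebyshev's inequality, $|\ip{u_j}{x_i}|\ge\xi$ has probability at most $N^{2/3}/(\xi^2(N-d))$.
For large $N$, the sum over all pairs $(i,j)$ is at most $1/2$.
Averaging gives a fixed $U$ with the required property.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Put $\rho=2\lambda/(1+\lambda^2)$, $\theta=\eta L$, and $c=\rho-2\lambda\theta$.
Since $\rho\ge1/\lambda$, we have $\rho/2\le c\le1$.
Join consecutive iterates by the $\h$-geodesics of RGD, each traversed in time $\eta$.
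Let $x$ be a point of this path, $v$ the velocity there, and $v_0=-\grad_\h f(x)$.
The Lipschitz condition gives $\norm{v-v_0}_\h\le\theta\norm{v}_\h$, and hence $\norm{v-v_0}_\g\le\lambda\theta\norm{v}_\g$.

The Kantorovich inequality states that $\ip{p}{Qp}\ip{p}{Q^{-1}p}\le\rho^{-2}\norm{p}^4$ for symmetric $Q$ with spectrum in $[1,\lambda^2]$.
Applied to the matrix of $\g$ in an $\h$-orthonormal basis, it gives $-\du f[v_0]\ge\rho\norm{\grad_\g f}_\g\norm{v_0}_\g$.
Therefore
\begin{equation}\label{eq:angle}
-\du f[v]\ge c\,\norm{\grad_\g f}_\g\norm{v}_\g .
\end{equation}
In particular, $\Delta=f(x)-f^\star$ is non-increasing, and we may assume that it is positive on the whole path.

Let $x^\star$ be a minimizer with $d_\h(x_1,x^\star)\le R$, and let $r=d_\g(x,x^\star)$.
Let $u$ be the unit initial direction of a shortest $\g$-geodesic from $x$ to $x^\star$.
Let $e$ and $\hat v$ be the $\g$-unit vectors along $-\grad_\g f$ and $v$.
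Set $a=\ip{e}{u}_\g$ and $b=-\ip{\hat v}{u}_\g$.
Convexity gives $\Delta\le ar\norm{\grad_\g f}_\g$, so $a>0$.
By \eqref{eq:angle},
\[
ab\le\frac{(a+b)^2}{4}\le\frac{\norm{e-\hat v}_\g^2}{4}\le\frac{1-c}{2}.
\]
The function $r$ is Lipschitz in time, and the first variation formula gives $r'\le b\norm{v}_\g$ almost everywhere.
Hence
\[
\frac{r'}{r}\le\frac{(1-c)\norm{v}_\g}{2ar}
\le\frac{(1-c)\norm{\grad_\g f}_\g\norm{v}_\g}{2\Delta}
\le-\frac{1-c}{2c}\,\frac{\Delta'}{\Delta}.
\]
So $r^2\Delta^{1/c-1}$ is non-increasing.

Let $\delta_t=(f(x_t)-f^\star)/(LR^2)$ and $r_t=d_\g(x_t,x^\star)$.
Since $\delta_1\le1$ and $r_1\le\lambda R$, we get $r_t^2\le\lambda^2R^2\delta_t^{1-1/c}$.
Each step decreases $f$ by at least $\frac\eta2\norm{\grad_\h f(x_t)}_\h^2$, and $\norm{\grad_\h f}_\h\ge\norm{\grad_\g f}_\g\ge\Delta/r$.
Thus
\[
\delta_{t+1}\le\delta_t-\frac{\theta}{2\lambda^2}\,\delta_t^{1+1/c}.
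\]
By the convexity of $s\mapsto s^{-1/c}$, this implies $\delta_{t+1}^{-1/c}\ge\delta_t^{-1/c}+\theta/(2\lambda^2)$.
Since $T^{\rho-c}\le2$,
\[
\delta_{T+1}\le\left(\frac{8\lambda^4\log T}{T}\right)^{c}\le2\,(8\lambda^4)^{\rho}\left(\frac{\log T}{T}\right)^{\rho}.
\]
The factor $(8\lambda^4)^\rho\le(8\lambda^4)^{2/\lambda}$ is bounded for $\lambda\ge1$.

\section{Proof of Lemma \ref{lemma:lock}}\label{app:lock}

Call a $\mathcal{C}^\infty$ function $\Lambda:\R^n\to\R$ a \emph{lock of length $n$ and width $w$} if
\begin{enumerate}[(a)]
\item $1/2\le\norm{\nabla\Lambda}\le50M$ everywhere;
\item near every point where $|\Lambda|>w$, the function is affine with a gradient of norm $1$;
\item $\Lambda$ is an $n$-chain with $\xi=1$, and $|\Lambda(z)|\le w$ whenever $|z^{(n)}|<1$.
\end{enumerate}
The identity on $\R$ is a lock of length $1$ and width $1$.
A lock of width $w$ is also a lock of any larger width.

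\subsection{Joining Two Locks}
Let $\Lambda_1$ and $\Lambda_2$ be locks of widths $w$ and $v$, with $w+11v\le11Mv$.
We construct a lock
\[
\Lambda(z_1,z_2)=G(\Lambda_1(z_1),\Lambda_2(z_2))
\]
of width $w+11v$, whose length is the sum of the two lengths.
The function $G$ passes from one input to the other through sines and cosines, which keeps the constants in (a) unchanged.

Fix a non-decreasing $\mathcal{C}^\infty$ function $\vartheta$ with $\vartheta=0$ on $(-\infty,0]$, $\vartheta=\pi/2$ on $[1,\infty)$, and $\vartheta'\le2$.
Define
\[
\alpha(a)=\vartheta\Big(\frac{|a|-w}{8v}\Big),\qquad
\beta(b)=\vartheta\Big(\frac{|b|-v}{v}\Big),\qquad
P(a,b)=\int_0^a\cos\alpha+b\sin\alpha(a),
\]
and, with $\bar w=w+10v$,
\[
G(a,b)=P(a,b)\cos\beta(b)+\bar w\sgn(b)\,(1-\cos\beta(b))+\int_0^b\sin\beta .
\]
This function is $\mathcal{C}^\infty$, because $\alpha$ and $\beta$ vanish near $0$.
For $|b|\le2v$, we have $|P|\le\bar w$ and $|b\alpha'|\le1/2$.
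For $|b|\ge2v$, we have $\cos\beta=\beta'=0$.
Differentiation gives
\[
G_a=(1+b\alpha')\cos\alpha\cos\beta,\qquad
G_b=\sin\alpha\cos\beta+k\sin\beta,
\]
where $k=1+\bar w|\beta'|-P\beta'$ satisfies $1\le k\le1+4\bar w/v\le45M$.

\emph{Property (a).}
Write $a=\Lambda_1(z_1)$ and $b=\Lambda_2(z_2)$.
Then $\norm{\nabla\Lambda}^2=G_a^2\norm{\nabla\Lambda_1}^2+G_b^2\norm{\nabla\Lambda_2}^2$.
By property (b) of the two inputs, this equals
\[
\begin{cases}
\norm{\nabla\Lambda_1}^2, & |a|\le w,\ |b|\le v,\\
\norm{\nabla\Lambda_1}^2\cos^2\beta+k^2\sin^2\beta, & |a|\le w,\ |b|>v,\\
(1+b\alpha')^2\cos^2\alpha+\norm{\nabla\Lambda_2}^2\sin^2\alpha, & |a|>w,\ |b|\le v,\\
G_a^2+G_b^2, & |a|>w,\ |b|>v.
\end{cases}
\]
The first three expressions are convex combinations of numbers in $[1/4,(50M)^2]$.
The fourth is at most $9/4+(1+45M)^2\le(50M)^2$.
It is at least
\[
\tfrac14\cos^2\alpha\cos^2\beta+\sin^2\alpha\cos^2\beta+\sin^2\beta\ge\tfrac14 .
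\]

\emph{Property (b).}
If $|b|\le2v$, then $|G|\le\bar w+v=w+11v$.
So $|G|>w+11v$ forces $|b|>2v$.
There $G$ locally equals $b$ plus a constant, and $\Lambda_2$ is locally affine with a unit gradient.

\emph{Property (c).}
If the last entry of $z_2$ has modulus less than $1$, then $|b|\le v$, and so $|\Lambda|\le w+11v$.
Let $(z_1,z_2)\in O_i$.
If the index $i$ belongs to the block $z_2$, the chain property follows from that of $\Lambda_2$.
If it belongs to the block $z_1$, then $|a|\le w$ and $|b|\le v$ on all of $O_i$.
Hence $\Lambda=\Lambda_1$ on $O_i$, and the chain property follows from that of $\Lambda_1$.

\emph{The Hessian.}
The formulas for $G_a$ and $G_b$ give $\norm{\nabla^2G}\le CM/v$ for an absolute constant $C$.
The Hessian of $\Lambda_1$ vanishes unless $|a|\le w$, in which case $|G_a|\le1$.
The Hessian of $\Lambda_2$ vanishes unless $|b|\le v$, in which case $|G_b|\le1$.
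These two Hessians act on different blocks of variables, so
\begin{equation}\label{eq:hessian}
\sup\norm{\nabla^2\Lambda}\le\max_{i=1,2}\sup\norm{\nabla^2\Lambda_i}+\frac{CM(50M)^2}{v}.
\end{equation}

\subsection{The Recursion}
Suppose that we have a lock of length $M^j$ and width $v=(11M)^j$.
Start with one copy, and join $M-1$ further copies to it one at a time, each in the role of $\Lambda_2$.
All widths that occur are at most $v+11(M-1)v\le11Mv$.
We obtain a lock of length $M^{j+1}$ and width $(11M)^{j+1}$.
By \eqref{eq:hessian}, the bound on the Hessian grows by at most $CM^2(50M)^2(11M)^{-j}$, which is summable in $j$.
Hence, for every $j$, there is a lock $\Lambda$ of length $n=M^j$ and width $w=(11M)^j$ with $\norm{\nabla^2\Lambda}\le K_0$, where $K_0\ge1$ depends only on $M$.

\subsection{Straightening a Lock}
We now add one variable that is invisible near zero and turns the lock into a coordinate function.
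Fix a $\mathcal{C}^\infty$ function $S$ with $S(s)=s$ near $0$, $0\le S'\le1$, $|S|\le1/(8K_0)$, and bounded $S''$.
Define
\[
\varphi(z,s)=\Lambda(z)+s-S(s).
\]
Its Hessian is bounded in terms of $M$.
Since $\varphi(z,s)=\Lambda(z)$ for small $|s|$, part (ii) of the lemma holds.

The vector field $V=\nabla\Lambda/\norm{\nabla\Lambda}^2$ satisfies $\norm V\le2$ and $\norm{DV}\le4K_0$.
Let
\[
\Psi(z,s)=(z+S(s)V(z),\,s),\qquad \Xi(z,s)=(z,\,\varphi(\Psi(z,s))).
\]
The Jacobian of $\Psi$ is block triangular, with $\norm{S\,DV}\le1/2$ and $\norm{S'V}\le2$.
So $D\Psi$ and its inverse are bounded by absolute constants.
Moreover,
\[
\partial_s(\varphi\circ\Psi)=1+S'\ip{\nabla\Lambda(z+SV)-\nabla\Lambda(z)}{V}\in[1/2,3/2],
\]
and $\norm{\nabla_z(\varphi\circ\Psi)}\le75M$.
So $D\Xi$ and its inverse are bounded in terms of $M$.
Both maps are diffeomorphisms by Hadamard's theorem.
The map $\Theta_1=\Xi\circ\Psi^{-1}$ has last coordinate $\varphi$ and satisfies part (i).

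\section{Proof of Lemma \ref{lemma:decoy}}\label{app:decoy}

Let $q<1/10$ and $c=q(1-2q)/2$.
We write $\mathcal{O}_q(\cdot)$ for bounds whose constants depend only on $q$, and $\mathcal{O}(\cdot)$ when they are absolute.
Throughout, $r$ is large in terms of $q$.

\subsection{A Slowly Descending Curve}
We first construct a convex function $H\ge0$ on some $\R^d$ and a $\mathcal{C}^\infty$ curve $\gamma:\R\to\R^d$ on which $\nabla H\ne0$.
With $e(t)=\nabla H(\gamma(t))/\norm{\nabla H(\gamma(t))}$, they will have the following properties.
\begin{enumerate}[(P1)]
\item $H(0)=0$, $\norm{\nabla H}\le\sqrt2$, and $\nabla H$ is $\mathcal{O}(1)$-Lipschitz. The function $H$ is $\mathcal{C}^\infty$ within some positive distance of the curve.
\item $\norm{\gamma'}\le1+2c$ on $\R$, and $\ip{\gamma'(t)}{e(t)}\le-c$ for $t\le5r$.
\item $\gamma(0)$, $\gamma''$, $\gamma'''$, $e'$, and $e''$ have norms $\mathcal{O}_q(1)$.
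\item $H(\gamma(t))\ge r^{-q}/4$ for all $t$, and $H(\gamma(t))\le r^{-q}$ for $t\ge r$.
\end{enumerate}

Let $W=\diag(1/m,2/m,\dots,1)$ and $H_0(x)=\norm{W^{1/2}x}$ on $\R^m$.
Put $a=1/(\sqrt2(1+q))$.
For $\tau>0$, define vectors $u(\tau),\Gamma(\tau)\in\R^m$ and numbers $\mu_j(\tau)$ by
\[
u^{(k)}=\frac{k\tau^{2+2q}}{m},\qquad
\Gamma^{(k)}=\frac{a\tau^{2+q}}{\sqrt m}\exp(-u^{(k)}/2),\qquad
\mu_j=\frac{\tau^{2+2q}}{m}\sum_{k=1}^m(u^{(k)})^j\exp(-u^{(k)}).
\]
Then $\sum_k(u^{(k)})^j(\Gamma^{(k)})^2=a^2\tau^2\mu_j$.
The number $\mu_j$ is a Riemann sum for $\int_0^{\tau^{2+2q}}s^j\exp(-s)\,\du s$.
Choose $t_0$ large in terms of $q$, and then $m$ large in terms of $q$ and $r$.
In this way, $\mu_j$ is within any prescribed $q$-dependent tolerance of $j!$, for all $0\le j\le8$ and all $\tau\in I=[t_0-1,6r]$.

Let $p=\nabla H_0(\Gamma)$. Direct calculation gives
\[
H_0(\Gamma)=a\tau^{-q}\sqrt{\mu_1},\qquad
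p=\frac{u\odot\Gamma}{a\tau^{2+q}\sqrt{\mu_1}},\qquad
\Gamma'=\frac{(2+q)\Gamma-(1+q)\,u\odot\Gamma}{\tau},
\]
and $\norm p=\tau^{-1-q}\sqrt{\mu_2/\mu_1}$.
Consequently,
\begin{align*}
\norm{\Gamma'}^2&=a^2\big((2+q)^2\mu_0-2(2+q)(1+q)\mu_1+(1+q)^2\mu_2\big),\\
\frac{\ip{\Gamma'}{p}}{\norm p}&=\frac{a\big((2+q)\mu_1-(1+q)\mu_2\big)}{\sqrt{\mu_2}} .
\end{align*}
At $\mu_j=j!$, these two expressions equal
\[
\frac{1+(1+q)^2}{2(1+q)^2}<1\qquad\text{and}\qquad-\frac{q}{2(1+q)}<-c .
\]
Applying $\tau\,\du/\du\tau$ to the entry-wise product of $\Gamma$ with a polynomial in $u$ raises the degree of the polynomial by at most one.
Also, $\tau\mu_j'=(2+2q)((j+1)\mu_j-\mu_{j+1})$.
Hence, for $j\le3$, the $j$-th derivatives of $\Gamma$ and $p$ have norms $\mathcal{O}(\tau^{1-j})$ and $\mathcal{O}(\tau^{-1-q-j})$ on $I$.

Let $H_1(x)=\min_v\{H_0(v)+\norm{x-v}^2/2\}$ be the Moreau envelope of $H_0$.
It is convex, non-negative, and $1$-Lipschitz, it has a $1$-Lipschitz gradient, and $H_1(0)=0$.
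At $\hat\Gamma=\Gamma+p$, the minimum is attained at $v=\Gamma$.
Thus $\nabla H_1(\hat\Gamma)=p$ and $H_1(\hat\Gamma)=H_0(\Gamma)+\norm p^2/2$.
The function $H_1$ is $\mathcal{C}^\infty$ near the compact set $\hat\Gamma(I)$, because $v\mapsto v+\nabla H_0(v)$ is a local diffeomorphism away from $0$.
Since $\norm{p'}=\mathcal{O}(\tau^{-2})$, our choice of $t_0$ and $m$ can ensure that, on $I$,
\begin{equation}\label{eq:curve}
\norm{\hat\Gamma'}\le1,\qquad \ip{\hat\Gamma'}{p}\le-c\norm p,\qquad \tau^{-q}/2\le H_1(\hat\Gamma)\le\tau^{-q}.
\end{equation}

It remains to extend the curve to all of $\R$.
Take a $\mathcal{C}^\infty$ function $\tau:\R\to I$ with $\tau(t)=t_0+t$ on $[0,5r]$, with $0\le\tau'\le1$, and with $\tau'',\tau'''=\mathcal{O}(1)$.
Set $d=m+1$ and
\[
H(x,s)=H_1(x)+\psi(s),\qquad \gamma(t)=\big(\hat\Gamma(\tau(t)),\,2-2ct\big).
\]
Then $\nabla H(\gamma)=(p,\psi'(2-2ct))$, and (P1) holds.

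For $t\le0$, we have $\psi'=1$, so $\ip{\gamma'}{\nabla H}\le-2c\le-c\norm{\nabla H}$.
For $0\le t\le5r$, we have $\ip{\gamma'}{\nabla H}\le-c\norm p-2c\psi'\le-c\norm{\nabla H}$.
Together with \eqref{eq:curve}, this proves (P2).

For $t\le1/c$, the norm $\norm p$ is bounded below in terms of $q$.
For $t\ge1/c$, we have $e=(p/\norm p,0)$.
In both ranges, the derivative bounds above give (P3).
Finally, (P4) follows from \eqref{eq:curve}, since $6^q\le2$ and $r\ge1/c$.

\subsection{Turning the Curve into a Gradient Line}
We next map the $t$-axis onto the curve in such a way that all directions orthogonal to the axis become tangent to the level sets of $H$.
Let $\nu=c^{1/3}$, $c_t=-\ip{\gamma'(t)}{e(t)}$, and $\gamma_\perp=\gamma'+c_te$.
Thus $\gamma_\perp$ is the component of $\gamma'$ orthogonal to $e$.

Fix a $\mathcal{C}^\infty$ function $\zeta:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.
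Let $\chi(t)=\zeta(t-5r+2)$, so that $\chi=1$ for $t\le5r-1$ and $\chi=0$ for $t\ge5r$.
For a small $b>0$, define
\begin{align*}
\omega(t,y)&=\chi(t)\,\zeta(\norm y/b)\,b^2\tanh\big(\ip{e(t)}{y}/b^2\big),\\
\Theta_0(t,y)&=\Big(\nu(t+\omega),\ \gamma(t)+\nu y+\omega\,\big(\gamma_\perp(t)-\nu e(t)\big)\Big).
\end{align*}
Write a tangent vector as $(\dot t,\dot y)$, with $\dot y=\dot y_ee+\dot y_\perp$ and $\dot y_\perp\perp e$.
We have $|\omega|\le b^2$.
By (P3), the differential of $\omega$ is $k\dot y_e$ up to an error of norm $\mathcal{O}_q(b)$, where $k=\chi\zeta\tanh'\in[0,1]$.
So $D\Theta_0$ differs by $\mathcal{O}_q(b)$ from the linear map
\begin{equation}\label{eq:J}
J(\dot t,\dot y)=\Big(\nu\dot s,\ \dot s\,\gamma'+\nu\dot y_\perp+\big((1-k)\nu+kc_t\big)\dot y_e\,e\Big),
\qquad \dot s=\dot t+k\dot y_e .
\end{equation}
Up to an error of norm $\mathcal{O}(\nu)$, this map is $(0,\dot t\gamma'+k\dot y_e\gamma_\perp)$.
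Hence $\norm J\le\sqrt2+\mathcal{O}(\nu)$.

Conversely, suppose that $\norm{J(\dot t,\dot y)}\le1$. Then
\[
|\dot s|\le\frac1\nu,\qquad \norm{\dot y_\perp}\le\frac3{\nu^2},\qquad
\big((1-k)\nu+kc_t\big)|\dot y_e|\le1+\frac{|c_t|}{\nu}.
\]
If $k=0$ or $c_t>\nu$, the coefficient of $|\dot y_e|$ is at least $\nu$, so $|\dot y_e|\le3/\nu^2$.
Otherwise $t<5r$, so $c\le c_t\le\nu$ by (P2).
The coefficient is then at least $c_t$, so $|\dot y_e|\le1/c+1/\nu$.
Since $|\dot t|\le|\dot y_e|+1/\nu$ and $\nu^{-2}=\nu/c$, we obtain $\norm{J^{-1}}\le(\sqrt2+\mathcal{O}(\nu))/c$.

Choose $b$ small in terms of $q$ alone.
Then $\Theta_0$ is a diffeomorphism that satisfies the bounds in part (i) of the lemma.
Regard $H$ as a function on $\R\times\R^d$ that ignores the first coordinate, and let $\Phi_0=H\circ\Theta_0$.
By (P3), the second derivative of $\Theta_0$ is $\mathcal{O}_q(1)$.
By (P1), $\Phi_0$ and $\nabla\Phi_0$ are therefore $\mathcal{O}_q(1)$-Lipschitz.
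The function $\Phi_0$ vanishes at $\Theta_0^{-1}(0)$, which has norm $\mathcal{O}_q(1)$ because $\Theta_0(0)=(0,\gamma(0))$.
Also, $\Phi_0(t,0)=H(\gamma(t))$.
So parts (ii) and (iii) hold for $\Phi_0$.

At a point $(t,0)$ with $t\le5r-1$, formula \eqref{eq:J} is exact and $k=1$.
The second block of $J(0,\dot y)$ is then $\nu\dot y_\perp+\dot y_e\gamma_\perp$, which is orthogonal to $e$.
Hence
\begin{equation}\label{eq:invisible}
\nabla_y\Phi_0(t,0)=0\qquad\text{for }t\le5r-1 .
\end{equation}

\subsection{Flattening Near the Line}
It remains to strengthen \eqref{eq:invisible} to part (iv).
Let $E(t,y)=\Phi_0(t,0)-\Phi_0(t,y)$.
Its gradient is $\mathcal{O}_q(1)$-Lipschitz.
For $t\le5r-1$, \eqref{eq:invisible} gives $E=\mathcal{O}_q(\norm y^2)$ and $\nabla E=\mathcal{O}_q(\norm y)$.
For a small $\xi>0$, put
\[
Z(t,y)=\chi(t+2)\,\zeta(\norm y/\xi)\,E(t,y),\qquad \Phi=\Phi_0+Z .
\]
Then $Z=\mathcal{O}_q(\xi^2)$, $\nabla Z=\mathcal{O}_q(\xi)$, and $\nabla Z$ is $\mathcal{O}_q(1)$-Lipschitz, uniformly in $\xi\le1$.
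So $\Phi$ has the Lipschitz bounds of part (ii).
It satisfies part (iii) because $Z(t,0)=0$, and part (iv) because $4r\le5r-3$.

We show that $\Phi$ differs from $\Phi_0$ by an almost isometric change of variables.
By (P2) and the lower bound on $\norm p$ over $I$, there is $\sigma>0$, depending on $q$ and $r$, such that $\partial_t\Phi_0(t,0)\le-2\sigma$ for all $t\le5r$.
For small $\xi$, the function $\Phi_0$ is therefore $\mathcal{C}^\infty$ with $\partial_t\Phi_0\le-\sigma$ on the tube $\{t\le5r,\ \norm y\le3\xi\}$.
For $t<5r-1$ and $\norm y<3\xi$, the equation
\[
\Phi_0(t+\theta,y)=\Phi_0(t,y)+Z(t,y)
\]
then has a unique solution $\theta(t,y)$ with $|\theta|\le|Z|/\sigma<1$.
This solution is $\mathcal{C}^\infty$ by the implicit function theorem.
It vanishes for $t\ge5r-2$ and for $\norm y\ge2\xi$, so we may extend it by zero.
Differentiating the equation gives
\[
\sigma\norm{\nabla\theta}\le\norm{\nabla Z}+\norm{\nabla\Phi_0(t+\theta,y)-\nabla\Phi_0(t,y)}=\mathcal{O}_q(\xi+\xi^2/\sigma).
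\]
Hence $\nabla\theta\to0$ uniformly as $\xi\to0$.

Take $\xi$ so small that $\norm{\nabla\theta}\le q$, and set $\Theta_2(t,y)=\Theta_0(t+\theta(t,y),y)$.
Then $\Theta_2$ is a diffeomorphism satisfying part (i), and $\Phi=H\circ\Theta_2$.
Since $|\theta|<1$, the function $\Phi$ has a zero within distance $1$ of $\Theta_0^{-1}(0)$.
This completes part (ii) and the proof.

\end{document}
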